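# Sharp Limits of Safe Exploration under Gaussian Disturbance with a Locally Valid Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe exploration methods often rely on a linear approximation model. Such a model is accurate only in a bounded region, and a Gaussian disturbance eventually drives the state out of every bounded region. We determine how fast the unknown nonlinearity may grow outside that region if a chance constraint is to hold at every timestep forever. For fully actuated systems with $n$ states and unit disturbance covariance, the critical Lipschitz constant at distance $r$ is $r^2/(2n\log r)$, which corresponds to nearly cubic growth. Below this threshold, a method that learns its conservative inputs keeps the guarantee of the linear model up to an arbitrarily small loss, provided the region of validity is large. Above it, every controller diverges almost surely on some admissible system. We find the exact constant for every order of smoothness, and the threshold up to a constant factor for every controllable linear model. Between quadratic and cubic growth, we also determine the order of the logarithm of the shortest safe exploration time.

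## 1 Introduction

Reinforcement learning (RL) on a physical system must respect state constraints while the dynamics are still unknown. Under Gaussian disturbance, occasional violations are unavoidable. A natural requirement is therefore that the constraints hold with a prescribed probability at each timestep.

Okawa, Sasaki, Yanami and Namerikawa [8] address this requirement over a finite horizon. They switch between exploratory inputs and conservative inputs computed from a linear model. However, they assume that the model error in the constrained directions is bounded over all states and inputs. This excludes superlinear terms, such as quadratic drag, and any error in the input gain in those directions. Simply making the assumption local does not work on an unlimited horizon. The disturbance will carry the state to places where the model is wrong, and an input meant to bring it back may throw it farther out.

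In this study, we ask how much model error any learning controller can tolerate in this situation. We make three contributions.

- We construct a safe exploration method that works with any RL algorithm and satisfies the chance constraint for all time. It allows a nonparametric nonlinearity whose $s$-th derivative grows like $r^{s+1}/(\log r)^s$, together with small errors in the input gain.
- We prove that this growth rate is optimal among all controllers, including randomized and history-dependent ones. For fully actuated systems, the critical bound is exactly $s!\,r^{s+1}/(2n\log r)^s$.
- We prove a speed limit below the threshold. For growth of order $r^{1+\alpha s}/(\log r)^s$ with $0<\alpha<1$, the optimal time to explore safely to distance $R$ is $\exp(\Theta(R^{2\alpha}))$.

One mechanism lies behind these results. Long Gaussian jumps overshoot the previously visited region by very little, so they are the safe way to enter unknown territory. Long jumps are rare, which limits the speed of exploration. The disturbance also imposes a minimum speed, since it takes the state to distance $R$ by about time $e^{R^2/2}$. The threshold is where the two speeds meet.

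Section 2 formulates the problem, Section 3 describes the method, and Section 4 states the results. Sections 5–7 give examples, limitations and conclusions. The remaining proofs are in the Appendix.

### Comparison with related works

Bıyık et al. [1] use Lipschitz continuity to enlarge a safe region for deterministic dynamics. Prajapat et al. [11] obtain safe, near-optimal learning without resets, assuming bounded noise, Lipschitz dynamics and a robustly invariant initial set. No bounded invariant set exists in our setting. Hutchinson et al. [3] prove optimal regret under chance constraints for linear systems.

The closest results concern the limits of feedback. Guo [2] showed that a scalar system with Gaussian noise and one unknown coefficient multiplying $x^b$ is almost surely stabilizable exactly when $b<4$. See [5, 6] for later parametric results. Xie and Guo [13] showed that scalar Lipschitz uncertainty can be globally stabilized against bounded noise exactly when the Lipschitz constant is below $3/2+\sqrt2$. We instead start where the model is valid and prescribe a probability below one. This changes the admissible nonparametric growth from linear to nearly cubic.

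Several ingredients have precedents. Portier and Oulidi [10] estimate the dynamics on slowly expanding sets, given a prior model whose error grows at most linearly. Penrose [9] quantified how close the extreme points of an independent Gaussian sample are to their neighbors; our Lemma 2 is a controlled counterpart. Random bumps are standard in nonparametric lower bounds [12], and the last step of our divergence proof follows the random-coefficient idea of [2].

## 2 Problem formulation

We consider the system
$$x_{k+1}=Ax_k+Bu_k+\varphi(x_k)+e_k+w_k,\qquad x_0=0,\tag{1}$$
with observed state $x_k\in\mathbb R^n$, input $u_k$, unknown nonlinearity $\varphi$, residual error $e_k$ and disturbance $w_k$. A controller chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and its own randomness.

The safe set is $\mathcal X_s=\{x:h_j^\top x\le d_j,\ j=1,\dots,n_c\}$, where $h_j\ne0$. For a given $\eta\in(1/2,1)$, we impose the chance constraint of [7, 8] without a terminal time:
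$$\Pr\{x_k\in\mathcal X_s\}\ge\eta\qquad\text{for all }k\ge1.\tag{2}$$

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\mathcal U$ for the range of $B$. We also set $|D^s\varphi(x)|=\sup_{|v|=1}|\partial_v^s\varphi(x)|$.

**Assumption 1.** The pair $(A,B)$ is known and controllable.

**Assumption 2.** The disturbance $w_k\sim\mathcal N(0,I)$ is independent of the history $\mathcal F_k$, which includes $x_k,u_k,e_k$.

Any known nonsingular covariance reduces to $I$ by a change of coordinates. We call $m_k=x_{k+1}-w_k$ the *aim*. It is $\mathcal F_k$-measurable.

**Assumption 3.** For a known integer $s\ge1$ and known $\alpha\in(0,1]$, $c>0$ and $r_0>1$, the function $\varphi$ belongs to the class $\mathcal C(s,\alpha,c,r_0)$. This class consists of the $C^s$ maps $\mathbb R^n\to\mathcal U$ that vanish on $\mathbb B(0,r_0)$ and satisfy $|D^s\varphi(x)|\le M(|x|)$ outside it, where
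$$M(r)=\frac{s!\,r}{\delta(r)^s},\qquad \delta(r)=\frac{c\log r}{r^\alpha}.$$

Thus $\delta(r)$ is the distance at which the Taylor remainder bound reaches $r$.

**Assumption 4.** With $\zeta_k=|x_k|+|Bu_k+\varphi(x_k)|$ and a known $\bar e\ge0$,
$$|e_k|\le\bar e\,\max\{1,\zeta_k/r_0\}^\alpha .$$

The residual error may point in any direction and depend on the history. A globally bounded model error is the special case $\varphi=0$, with $r_0$ arbitrarily large.

## 3 Safe exploration method with learned conservative inputs

Choose a deadbeat gain $K$, so that $F=A+BK$ satisfies $F^\tau=0$ for some $\tau\ge1$. If $\operatorname{rank}B=n$, take $F=0$ and $\tau=1$. Put
$$S=\sum_{i=0}^{\tau-1}F^i(F^i)^\top,\quad \|x\|=|S^{-1/2}x|,\quad \Lambda=\lambda_{\max}(S)^{1/2},\quad \rho=\sqrt{1-\Lambda^{-2}}.$$
Since $S\succeq I$ and $FSF^\top=S-I$, we have $\|x\|\le|x|\le\Lambda\|x\|$ and $\|Fx\|\le\rho\|x\|$. Define
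$$c_+=2n\left(\frac{\Lambda}{1-\rho}\right)^{1+1/s}.$$
For a fully actuated system, $c_+=2n$.

Let $\mathcal E=\{x:\|x\|\le1\}$ and $\mathcal Z=\sum_{i<\tau}F^i(\mathcal U\cap\mathbb B(0,1))$. By controllability, $z_-\mathcal E\subset\mathcal Z\subset\mathbb B(0,z_+)$ for some $z_-\in(0,1]$ and $z_+<\infty$.

**Scales.** The method has parameters $N,\varepsilon>0$ and $\lambda$, with $\lambda=0$ if $\alpha=1$ and $\lambda>0$ otherwise. Let $\Gamma_0$ be the largest number with $\lambda\Gamma_0^{1/\alpha}\mathcal Z+2\Gamma_0\mathcal E\subset\mathbb B(0,r_0)$. Set
$$\Gamma_k=\max\{\Gamma_0,\sqrt{2\log(k+1)}\},\qquad b_k=\lambda\Gamma_k^{1/\alpha},\qquad \Omega_k(t)=b_k\mathcal Z+t\Gamma_k\mathcal E.$$
Let $\bar\Gamma_k$ be the largest number of the form $\Gamma_0(1+\varepsilon)^j$, $j=0,1,\dots$, not exceeding $\Gamma_k$. Set
$$\delta_k=\frac{N\log\bar\Gamma_k}{\bar\Gamma_k},\qquad \ell_k=\varepsilon\delta_k,\qquad \mathcal L_k=\frac{\ell_k}{\sqrt n}\mathbb Z^n.$$

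**Table.** Divide each cube $z+[0,1)^n$, $z\in\mathbb Z^n$, into cubic *cells* of side $1/\lceil(r_0+|z|)^{2s+2}\rceil$. A cell stores at most one point, its *site*, and one value. Initially, each cell meeting $\mathbb B(0,r_0)$ has a site in that ball, with value $0$.

Time $k$ is *new* if the cell of $x_k$ has no site. In that case, once $x_{k+1}$ is observed, $x_k$ becomes the site. Its value is the orthogonal projection of $x_{k+1}-Ax_k-Bu_k$ onto $\mathcal U$.

**Extrapolation.** Fix points $p_1,\dots,p_J\in\mathbb B(0,1)$ at which interpolation by polynomials of degree less than $s$ is uniquely solvable. By continuity, there are $c_0\in(0,1/2]$ and $C_0$ such that this remains true when each point moves by at most $2c_0$, with Lagrange polynomials satisfying
$$\sum_i|P_i(y)|\le C_0(1+|y|)^{s-1}.\tag{3}$$
Call $z\in\mathcal L_k$ *supported* if each ball $\mathbb B(z+\ell_kp_i,2c_0\ell_k)$ contains a site.

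If $k$ is not new, let $\hat\varphi_k$ be the value stored in the cell of $x_k$. If $k$ is new, choose a supported $z$ within $\delta_k$ of $x_k$ and one site from each of its balls, breaking ties by a fixed rule. Interpolate their values and evaluate at $x_k$ to obtain $\hat\varphi_k$. If there is no such $z$, set $\hat\varphi_k=0$.

**Input.** If $\alpha<1$, each time $k$ is independently declared a *probing time* with probability $\min\{1,1/b_k\}$. At a probing time, draw $\pi_k$ uniformly from $\mathcal U\cap\mathbb B(0,b_k)$. Otherwise set $\pi_k=0$. There are no probing times if $\alpha=1$. Choose $u_k$ so that
$$Bu_k=BKx_k-\hat\varphi_k+v_k,$$
where

1. $v_k=0$ at a new time;
2. $v_k=\pi_k$ at a probing time that is not new;
3. at all other times, the RL algorithm chooses any $v_k\in\mathcal U\cap\mathbb B(0,a)$, for a fixed $a\ge0$.

With $g_k=\varphi(x_k)-\hat\varphi_k\in\mathcal U$, the closed loop is
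$$x_{k+1}=Fx_k+v_k+g_k+e_k+w_k.\tag{4}$$

## 4 Theoretical guarantee and limits for chance constraint satisfaction

In Sections 4.1–4.3, Assumptions 1–4 hold, and $c>c_+$ if $\alpha=1$. Constants depend only on $A,B,K,s,\alpha,c$. The notation $o(1)$ refers to $r_0\to\infty$, uniformly over admissible systems and RL algorithms.

### 4.1 Theoretical result on extrapolation

**Lemma 1.** *The parameters can be chosen so that $\varepsilon<(1-\rho)/12$,*
$$N':=N(1-6\varepsilon)(1-\rho-6\varepsilon)>n(1+1/\alpha),\tag{5}$$
*and the following holds for large $r_0$. Suppose that $k$ is new, $x_k\in\Omega_k(1+2\varepsilon)$, and a supported point lies within $\delta_k$ of $x_k$. If every stored value is within $\varepsilon^s\Gamma_k$ of the value of $\varphi$ at its site, then*
$$|g_k|\le(1-\rho-6\varepsilon)(z_-b_k+\Gamma_k).\tag{6}$$

See Appendix A.1 for the proof. We fix these parameters from now on.

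### 4.2 Theoretical result on long jumps

**Lemma 2.** *With probability $1-o(1)$, the following holds for all $k\ge1$. If $x_k\in\Omega_k(2)$ and $|w_{k-1}|\ge(1-\rho-4\varepsilon)\Gamma_k$, then there is $z\in\mathcal L_k$ within $\delta_k$ of $x_k$ such that each ball $\mathbb B(z+\ell_kp_i,c_0\ell_k)$ contains one of $x_0,\dots,x_{k-1}$.*

See Appendix A.2 for the proof. In words, the data needed at the end of a long jump have already been collected.

### 4.3 Theoretical guarantee for the proposed method

**Lemma 3.** *There is $\theta>0$ such that, if $a+\bar e\le\theta r_0^\alpha$, then with probability $1-o(1)$ the following hold for all $k$:*

- *(I1) $x_k\in\Omega_k(1+2\varepsilon)$;*
- *(I2) every cell meeting $\Omega_k(1-\varepsilon)$ has a site at time $k$;*
- *(I3) inequality (6) holds if $k$ is new.*

See Appendix A.3 for the proof.

Let $\Phi$ be the standard normal distribution function. If the error were globally bounded by $\bar e$, Bonferroni's inequality would certify the level
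$$\eta_{\rm lin}=1-\sum_j\Phi\!\left(-\frac{\mu_j}{|S^{1/2}h_j|}\right),\qquad \mu_j=d_j-(a+\bar e)\sum_{i<\tau}|(F^i)^\top h_j|.$$
Whenever we use $\eta_{\rm lin}$, we assume that all $\mu_j\ge0$.

**Theorem 1.** *There are $\theta,C>0$ with the following property. For each $\beta>0$ there is $r_*$ such that, if $r_0\ge r_*$ and $a+\bar e\le\theta r_0^\alpha$, then for every admissible system and RL algorithm:*

*(a) $\Pr\{x_k\in\mathcal X_s\}\ge\eta_{\rm lin}-\beta$ for all $k\ge1$.*

*(b) With probability at least $1-\beta$, simultaneously for all $R\ge r_0$, every cell meeting $\mathbb B(0,R)$ has a site by time $\exp(CR^{2\alpha})$.*

See Appendix A.4 for the proof.

### 4.4 Theoretical result on arbitrary controllers

Let $T_R=\inf\{k:|x_k|>R\}$. Fix a unit vector $h$ with $h^\top B\ne0$, and let $\mathcal D$ be the event $|h^\top x_k|\to\infty$.

**Theorem 2.** *Let $e_k=0$, and let $s,\alpha,c,r_0$ be any parameters allowed in Assumption 3. For each $\nu\in(0,2\alpha n)$ there is a random $\varphi\in\mathcal C(s,\alpha,c,r_0)$ such that every controller satisfies*
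$$\Pr\left(\left\{T_R\le\exp\frac{\nu^2R^{2\alpha}}{2c^2}\right\}\setminus\mathcal D\right)\to0\tag{7}$$
*as $R\to\infty$ through powers of two. If $\alpha=1$ and $c<\nu$, then $\Pr(\mathcal D)=1$.*

*Sketch of Proof.* We place many narrow bumps with random signs just inside the sphere of radius $R$. Before a long jump crosses the sphere, the state would have to enter many of these bumps. Within the time in (7), one entry would be deep enough to eject the state. Hence the state crosses from an aim near or outside the sphere. It then overshoots far enough to meet an unknown term of superlinear size, and this repeats forever. The complete proof is in Appendix A.5.

### 4.5 Main theoretical result: Critical growth and optimal exploration time

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $e_k=0$, and $1/2<\eta<\eta_{\rm lin}$ with $\bar e=0$. Suppose also that $h^\top x$ is bounded on $\mathcal X_s$ for some $h$ with $h^\top B\neq0$, as it is for every bounded safe set. Call a controller safe if it satisfies (2) for all $\varphi\in\mathcal C(s,\alpha,c,r_0)$.*

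*(a) Let $\alpha=1$. If $c>c_+$, the proposed method is safe for all large $r_0$. If $c<2n$, then for every $r_0$ and every controller, some admissible $\varphi$ gives $\Pr\{x_k\in\mathcal X_s\}\to0$. In particular, the critical constant is $c=2n$ when $\operatorname{rank}B=n$.*

*(b) Let $\alpha<1$. There is $C$ such that the following holds for all large $r_0$. The proposed method is safe and satisfies $\Pr\{T_R\le\exp(CR^{2\alpha})\}\ge\eta$ for all $\varphi$ and all $R\ge r_0$. For every safe controller and all large $R$, some admissible $\varphi$ gives $\Pr\{T_R\le\exp(R^{2\alpha}/C)\}<1/2$.*

*Proof.* The positive statements follow from Theorem 1, using its part (b) with radius $2R$.

If $\alpha=1$ and $c<2n$, apply Theorem 2 with $\nu\in(c,2n)$. By Fubini's theorem, some fixed $\varphi$ gives $\Pr(\mathcal D)=1$. On $\mathcal D$, the state eventually stays outside $\mathcal X_s$, so $\Pr\{x_k\in\mathcal X_s\}\to0$.

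For the same reason, a safe controller has $\Pr(\mathcal D)\le1-\eta<1/2$. Apply (7) with $\nu=\alpha n$ at the largest power of two not exceeding $R$. This bounds the average over $\varphi$ of the probability in (b), so the bound holds for some $\varphi$. ∎

## 5 Examples

**Small disturbance.** Let $\mathcal X_s$ be bounded, with all $d_j>0$. Under Assumptions 1 and 2, consider
$$x_{k+1}=Ax_k+Bu_k+\Psi(x_k)+\sigma w_k,\qquad x_0=0.$$
Fix $L_0>0$ and $p\ge0$. The unknown $C^s$ map $\Psi:\mathbb R^n\to\mathcal U$ satisfies:

- $|\Psi(x)|\le L_0|x|^2$ and $|D^i\Psi(x)|\le L_0$ for $1\le i\le s$, when $|x|\le1$;
- $|D^s\Psi(x)|\le L_0|x|^p$, when $|x|>1$.

**Corollary 1.** *If $p<s+1$, then for every sufficiently small $\sigma>0$, one controller satisfies (2) for all such $\Psi$. If $p\ge s+1$, no such controller exists for any $\sigma>0$.*

*Proof.* Let $p<s+1$. Take a smooth cutoff $0\le\chi_0\le1$ equal to one on $\mathbb B(0,r_1)$ and supported in $\mathbb B(0,2r_1)$, where $r_1<1/2$. Divide states and inputs by $\sigma$. This gives (1) with
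$$\varphi(x)=\sigma^{-1}((1-\chi_0)\Psi)(\sigma x),\qquad r_0=r_1/\sigma,\qquad \bar e=4L_0r_1^2/\sigma.$$
Take $\alpha=1$, $c=2c_+$ and $a=\bar e$. Fix $r_1$ so small that $a+\bar e\le\theta r_0$ and the rescaled margins are at least $d_j/(2\sigma)$. For $\sigma\le1$ and $|x|>r_0$, we have $|D^s\varphi(x)|\le C|x|^p$ with $C$ independent of $\sigma$. This is at most $M(|x|)$ when $\sigma$ is small. Since $r_0\to\infty$ and $\eta_{\rm lin}\to1$, Theorem 1 applies.

If $p\ge s+1$, the rescaled class contains $\mathcal C(s,1,n,r_0)$ for a sufficiently large $r_0$. Theorem 2 applies. ∎

For $s=1$, the boundary $p=2$ is cubic growth. Taking $s$ above the degree covers polynomial $\Psi$ of any fixed degree with bounded coefficients and no constant or linear part.

**Unknown input gain.** Consider $x_{k+1}=f(x_k)+G(x_k)u_k+w_k$, as in [8]. Suppose that $B$ is injective and $f(x)=Ax+G(x)u^\circ(x)+e^\circ(x)$, with
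$$\|G(x)-B\|_{\rm op}\le\theta',\qquad |e^\circ(x)|\le\theta'\max\{r_0,|x|\}.$$
This is (1) with $\varphi=Bu^\circ$ and $e_k=e^\circ(x_k)+(G(x_k)-B)(u_k+u^\circ(x_k))$. Assumption 4 holds with $\alpha=1$ and $\bar e=C\theta'r_0$. If $Bu^\circ$ satisfies Assumption 3 with $\alpha=1$ and $c>c_+$, and $\theta'$ is small, Theorem 1 therefore applies with both $f$ and $G$ unknown.

## 6 Limitations

The method needs unbounded inputs and a nondegenerate Gaussian disturbance. The superlinear part of the error must lie in the actuated directions.

The results are asymptotic. We have not made $r_*$ explicit or evaluated the method numerically, and the divergence in Theorem 2 may take a very long time to begin. We make no claim about the cost attained by the RL algorithm.

The boundary case $c=2n$ and the exact constant for underactuated systems remain open.

## 7 Conclusion

A locally valid linear model can support a chance constraint at every timestep forever, if the conservative inputs are learned as the visited region expands. We determined the largest growth of the nonlinearity for which this is possible, with the exact constant under full actuation. Below that threshold, the same mechanism determines the order of the logarithm of the optimal exploration time.

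## References

1. Bıyık, E., Margoliash, J., Alimo, S.R., Sadigh, D.: Efficient and safe exploration in deterministic Markov decision processes with unknown transition models. American Control Conference (2019)
2. Guo, L.: On critical stability of discrete-time adaptive nonlinear control. IEEE Trans. Automat. Control 42 (1997)
3. Hutchinson, S., Jiang, N., Alizadeh, M.: Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158
4. Janson, S., Łuczak, T., Ruciński, A.: Random Graphs. Wiley (2000)
5. Liu, Z.: Fundamental limits of adaptive stabilization with an unknown growth exponent. arXiv:2609.02740
6. Liu, Z., Li, C.: Is it possible to stabilize discrete-time parameterized uncertain systems growing exponentially fast? arXiv:1810.08128
7. Okawa, Y., Sasaki, T., Iwane, H.: Automatic exploration process adjustment for safe reinforcement learning with joint chance constraint satisfaction. IFAC World Congress (2020)
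8. Okawa, Y., Sasaki, T., Yanami, H., Namerikawa, T.: Safe exploration method for reinforcement learning under existence of disturbance. ECML PKDD (2022), arXiv:2209.15452
9. Penrose, M.D.: Extremes for the minimal spanning tree on normally distributed points. Adv. Appl. Probab. 30 (1998)
10. Portier, B., Oulidi, A.: Nonparametric estimation and adaptive control of functional autoregressive models. SIAM J. Control Optim. 39 (2000)
11. Prajapat, M., Köhler, J., Zeilinger, M.N., Krause, A.: Safe and near-optimal control with online dynamics learning. arXiv:2509.16650
12. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
13. Xie, L.-L., Guo, L.: How much uncertainty can be dealt with by feedback? IEEE Trans. Automat. Control 45 (2000)

# Appendix

## A Proofs of lemmas and theorems

The constant $C$ may change between occurrences. It never depends on $k$, $R$ or $\theta$. In A.1–A.4 it is also independent of $r_0$, which we take large after all other parameters are fixed. Note that $\Gamma_0\asymp r_0^\alpha$. We use the Gaussian tail bound
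$$\Pr\{|w_k|>t\}\le Ct^ne^{-t^2/2},\qquad t\ge1.\tag{A.1}$$

### A.1 Proof of Lemma 1

Let $z$ be the supported point chosen by the method, and let $r\ge|x_k|+1$. The chosen sites are within $2\ell_k$ of $z$. For large $r_0$, we have $\delta_k+2\ell_k\le1$, and $M$ increases on $[r_0,\infty)$.

Interpolation reproduces the Taylor polynomial of $\varphi$ at $z$ of degree $s-1$. Taylor's theorem and (3) give
$$
\begin{aligned}
|g_k|&\le\frac{M(r)\delta_k^s}{s!}+C_0(2/\varepsilon)^{s-1}\left(\frac{M(r)(2\varepsilon\delta_k)^s}{s!}+\varepsilon^s\Gamma_k\right)\\
&\le(1+C_1\varepsilon)\,r\left(\frac{\delta_k}{\delta(r)}\right)^s+C_1\varepsilon\Gamma_k,
\end{aligned}
$$
where $C_1=4^sC_0$. If also $r\ge\Gamma_k$, then
$$\frac{\delta_k}{\delta(r)}\le(1+\varepsilon)\frac{Nr^\alpha}{c\Gamma_k}.$$

Suppose $\alpha=1$. Since $c>c_+$, we can choose $N>2n/(1-\rho)$ with $\Lambda(N\Lambda/c)^s<1-\rho$. Taking $r=\Lambda(1+3\varepsilon)\Gamma_k$ gives
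$$|g_k|\le\bigl(\Lambda(N\Lambda/c)^s+O(\varepsilon)\bigr)\Gamma_k.$$
Both (5) and (6) hold for small $\varepsilon$.

Suppose $\alpha<1$. Choose $N>n(1+1/\alpha)/(1-\rho)$. Then choose $\varepsilon<(1-\rho)/12$ so that (5) holds and $C_1\varepsilon\le1-\rho-6\varepsilon$. For any fixed $\lambda>0$ and large $r_0$, we may take $r=2z_+b_k$. This gives
$$|g_k|\le C\lambda^{\alpha s}b_k+C_1\varepsilon\Gamma_k,$$
with $C$ independent of $\lambda$. A small $\lambda$ gives (6). ∎

### A.2 Proof of Lemma 2

Fix a value $\bar\Gamma$ of $\bar\Gamma_k$, with corresponding $\delta,\ell,\mathcal L$, and consider the times $k$ having this value. For $y\in\mathcal L$, let $\mathcal B_y$ be the family of balls $\mathbb B(z+\ell p_i,c_0\ell)$ with $z\in\mathcal L$ and $|z-y|\le\delta-\ell$. It has at most $C$ members.

Suppose the assertion fails at time $k$, and choose $y\in\mathcal L$ within $\ell$ of $x_k$. Then two $\mathcal F_{k-1}$-measurable conditions hold for this $y$:

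1. $r:=|m_{k-1}-y|\ge(1-\rho-5\varepsilon)\bar\Gamma$.
2. Every $z\in\mathcal L$ with $|z-y|\le\delta-\ell$ has a ball not visited before time $k$.

Now fix $y$ and assume these conditions. Choose $z\in\mathcal L$ within $\ell$ of $y+(\delta-2\ell)(m_{k-1}-y)/r$. It has an unvisited ball $V\in\mathcal B_y$. Every point of $V$ is within $r-\delta+5\ell$ of $m_{k-1}$, whereas every point of $\mathbb B(y,\ell)$ is at distance at least $r-\ell$. Moreover,
$$\tfrac12\bigl((r-\ell)^2-(r-\delta+5\ell)^2\bigr)\ge(\delta-6\ell)(r-\delta)\ge N'\log\bar\Gamma.$$
Comparing Gaussian densities and volumes gives
$$\Pr\{x_k\in\mathbb B(y,\ell)\mid\mathcal F_{k-1}\}\le c_0^{-n}\bar\Gamma^{-N'}\sum_{V\in\mathcal B_y}\Pr\{V\text{ is first visited at time }k\mid\mathcal F_{k-1}\}.$$

Take expectations and sum over $k$. Each ball is first visited at most once, so a failure associated with $y$ has probability at most $C\bar\Gamma^{-N'}$.

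The sets $\Omega_k(2)$ lie in a ball of radius $C\bar\Gamma^{1/\alpha}$. Hence at most $C\bar\Gamma^{n(1+1/\alpha)}$ points $y$ are relevant. By (5), the sum over these points and over $\bar\Gamma=\Gamma_0(1+\varepsilon)^j$ is $o(1)$. ∎

### A.3 Proof of Lemma 3

All derivatives of $\varphi$ vanish at the origin, and $M(r)\le Cr^{s+1}$. Thus $\varphi$ is $Cr^{2s}$-Lipschitz on $\mathbb B(0,r)$ for $r\ge r_0$. It therefore varies by at most $1$ on each cell. At most $\Gamma_k^C$ cells meet $\Omega_k(2)$, and their sides are at least $\Gamma_k^{-C}$.

Put $\vartheta=\varepsilon^s/(40\tau)$ and define
$$q_t=v_t-\pi_t+g_t+e_t,\qquad \tilde q_t=q_t\mathbf 1\{|q_t|\le5\vartheta\Gamma_t\},$$
$$\bar w_k=\sum_{i<\tau}F^iw_{k-1-i},\qquad \tilde x_k=\sum_{i<\tau}F^i(\pi+\tilde q+w)_{k-1-i}.$$
Terms with negative indices are zero. By (4), $x_k=\tilde x_k$ if no truncation occurs in the preceding $\tau$ steps.

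**Step 1: Four likely events.** Let $W$ be the intersection of the following events.

- $W_1$ is the event of Lemma 2.
- $W_2$: $\|\bar w_k\|\le(1+\varepsilon)\Gamma_k$ for all $k$.
- $W_3$: $|w_{t+i}|\le\vartheta\Gamma_t$ for $0\le i<\tau$, whenever $t$ is new and $x_t\in\Omega_t(2)$.
- $W_4$: whenever $\Gamma_k>\Gamma_0$, each cell meeting $\Omega_k(1-\varepsilon)$ contains $\tilde x_t$ for at least $k^{\varepsilon/4}$ times $t<k$.

We show that $\Pr(W)=1-o(1)$.

The covariance of $\bar w_k$ is at most $S$. By (A.1), the probability that $W_2$ fails at time $k$ is at most
$$e^{-(1+\varepsilon)\Gamma_k^2/2}\le e^{-\varepsilon\Gamma_0^2/4}(k+1)^{-1-\varepsilon/2}.$$
These bounds sum to $o(1)$.

Each new time uses a different cell. So at most $\bar\Gamma^C$ times with $\bar\Gamma_t=\bar\Gamma$ are relevant to $W_3$. Whether $t$ is such a time is $\mathcal F_t$-measurable. Therefore
$$\Pr(W_3^c)\le\sum_{\bar\Gamma}\tau\bar\Gamma^C\Pr\{|w_0|>\vartheta\bar\Gamma\}=o(1).$$

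For $W_4$, fix $k$ and a cell $Q$ as in its definition. By the definitions of $\mathcal Z$ and $S$, the center of $Q$ can be written as
$$\sum_{i<\tau}F^{\tau-1-i}(b_ko_i+\omega_i),\qquad o_i\in\mathcal U\cap\mathbb B(0,1),\quad \Bigl(\sum_i|\omega_i|^2\Bigr)^{1/2}\le(1-\varepsilon)\Gamma_k+1.$$
The interval $[k-k^{1-\varepsilon/4},k-2]$ contains at least $k^{1-\varepsilon/4}/(2\tau)$ disjoint blocks of $\tau$ steps. Throughout it, $b_k-1\le b_t\le b_k$.

Consider step $i$ of a block, occurring at time $t$. Given the past, $|\pi_t-b_ko_i|\le2$ has probability at least $\Gamma_k^{-C}$; it is automatic if $\alpha=1$. On that event, for any fixed $C'$, the conditional probability given $\mathcal F_t$ of
$$|\pi_t+\tilde q_t+w_t-b_ko_i-\omega_i|\le\Gamma_k^{-C'}$$
is at least $\Gamma_k^{-C}\exp(-(|\omega_i|+6\vartheta\Gamma_k)^2/2)$. For large enough $C'$, success at all $\tau$ steps puts the next $\tilde x$ in $Q$.

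By Minkowski's inequality,
$$\sum_i(|\omega_i|+6\vartheta\Gamma_k)^2\le(1-\varepsilon/2)^2\Gamma_k^2.$$
Since $\Gamma_k^2=2\log(k+1)$, each block succeeds with conditional probability at least $k^{-1+2\varepsilon/3}$. The number of successes therefore dominates a binomial variable with mean at least $k^{\varepsilon/3}$.

A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ [4, Theorem 2.1]. Hence
$$\Pr(W_4^c)\le\sum_{k:\,\Gamma_k>\Gamma_0}\Gamma_k^C\exp(-k^{\varepsilon/3}/8)=o(1).$$

**Step 2: Induction on $W$.** We prove (I1)–(I3) together with
$$|e_k|\le\vartheta\Gamma_k,\qquad\text{and}\qquad |g_k|\le3\vartheta\Gamma_k\ \text{ if }k\text{ is not new}.\tag{A.2}$$
Take $\theta$ small enough that $a\le\vartheta\Gamma_0$. Assume all the assertions before time $k$.

At every earlier time $t$ that is not new, $|q_t|\le5\vartheta\Gamma_t$. By $W_3$, a value stored at a new time $t<k$ has error at most $2\vartheta\Gamma_t$. This proves the second part of (A.2) at time $k$.

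If $\Gamma_k=\Gamma_0$, then (I2) holds by initialization. Otherwise, (I1) shows that there have been at most $\Gamma_k^C$ new times. Thus $x_t=\tilde x_t$ for all but at most $\tau\Gamma_k^C<k^{\varepsilon/4}$ times $t<k$. Now $W_4$ gives (I2).

Since $F\mathcal Z+(\mathcal U\cap\mathbb B(0,1))=\mathcal Z$, for $\mu,\mu'\ge0$ we have
$$F\Omega_t(\mu)+(\mathcal U\cap\mathbb B(0,b_t))+\mathbb B(0,\mu'\Gamma_t)\subset\Omega_{t+1}(\rho\mu+\mu').\tag{A.3}$$

*Case 1: Some time in $[k-\tau,k-1]$ is new.* Let $t$ be the latest one. By (6), $g_t$ is a sum of two vectors in $\mathcal U$, of lengths at most $b_t$ and $(1-\rho-6\varepsilon)\Gamma_t$. Since $v_t=0$, (I1), (A.2), (A.3) and $W_3$ give
$$x_{t+1}\in\Omega_{t+1}(1-4\varepsilon+2\vartheta).$$
For $t<j<k$, we have $|q_j+w_j|\le6\vartheta\Gamma_j$, again by $W_3$. Repeated use of (A.3) yields
$$x_k\in\Omega_k(1-4\varepsilon+6\tau\vartheta)\subset\Omega_k(1-\varepsilon).$$
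Thus (I1) holds, and $k$ is not new by (I2).

*Case 2: No time in $[k-\tau,k-1]$ is new.* Then $x_k=\tilde x_k$. By $W_2$, this point lies in $\Omega_k(1+\varepsilon+5\tau\vartheta)$, which proves (I1).

Suppose $k$ is new. By (I2), $x_k\notin\Omega_k(1-\varepsilon)$. By (A.3), $m_{k-1}\in\Omega_k(\rho+3\varepsilon)$. Hence $|w_{k-1}|>(1-\rho-4\varepsilon)\Gamma_k$, and $W_1$ supplies a lattice point whose $J$ balls have been visited.

These visits are within distance $1$ of $x_k$, and $|x_k|\ge(1-\varepsilon)\Gamma_k$. Their cells therefore have diameter at most $C\Gamma_k^{-4}\le c_0\ell_k$. Every visited cell has a site, so the lattice point is supported. Lemma 1 gives (I3).

In both cases, $|v_k|+|g_k|\le b_k+\Gamma_k$. Hence
$$\zeta_k=|x_k|+|BKx_k+v_k+g_k|\le C\Gamma_k^{1/\alpha}.$$
Assumption 4 gives $|e_k|\le\theta\max\{r_0,\zeta_k\}^\alpha\le C\theta\Gamma_k$. For small $\theta$, this proves the first part of (A.2) and closes the induction. ∎

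### A.4 Proof of Theorem 1

We work on the event $W$ of A.3. The set $\Omega_k(1-\varepsilon)$ contains $(1-\varepsilon)(z_-b_k+\Gamma_k)\mathcal E$. It therefore contains $\mathbb B(0,R)$ once $\Gamma_k\ge CR^\alpha$. Part (b) follows from (I2).

The same inclusion shows that $\|x_t\|\ge(1-\varepsilon)(z_-b_t+\Gamma_t)$ at a new time. By (6), at such a time,
$$|g_t|\le(1-\rho-5\varepsilon)\|x_t\|.$$
At any other time, the site of the current cell is either initial or was stored at a new time $t'$. In the first case $|g_t|\le1$. In the second, $|x_t-x_{t'}|\le1$ and
$$|g_t|\le1+2\vartheta\Gamma_{t'}\le2+4\vartheta\|x_t\|.$$

Thus $|g_t|\le2+(1-\rho-5\varepsilon)\|x_t\|$ at all times, and $\zeta_t\le C(1+\|x_t\|)+|v_t|$. Assumption 4 implies $|e_t|\le\bar e+\theta\zeta_t$. For small $\theta$, (4) now gives
$$\|x_{t+1}\|\le(1-\varepsilon)\|x_t\|+2a+\bar e+3+2|\pi_t|+|w_t|.$$
Consequently $\|x_t\|\le(2a+\bar e+3)/\varepsilon+Y_t$, where
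$$Y_t=\sum_{i<t}(1-\varepsilon)^{t-1-i}(2|\pi_i|+|w_i|).$$
Since $\mathbb E|\pi_i|\le1$, the unconditional expectation of $Y_t$ is at most $C$.

After decreasing $\theta$ once more, we have $\zeta_t\le r_0/2+CY_t$ on $W$ at every non-probing time. Fix $k$. By Markov's inequality, with probability $1-o(1)$ uniformly in $k$, none of the preceding $\tau$ times is a probing time and all have $\zeta_t\le r_0$.

At those times $g_t=0$ and $|v_t+e_t|\le a+\bar e$. By (4),
$$h_j^\top x_k\le h_j^\top\bar w_k+d_j-\mu_j.$$
The variable $h_j^\top\bar w_k$ is centered Gaussian with variance at most $|S^{1/2}h_j|^2$. A union bound proves (a). ∎

### A.5 Proof of Theorem 2

Choose $\nu'\in(\nu,2\alpha n)$. Then choose $\epsilon\in(0,1/8)$ and $\gamma\in(0,\alpha/4)$ so that
$$(1+2\epsilon)(1+4\epsilon)\nu'<2\alpha n-3\gamma n.\tag{A.4}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[0,1]$ and supported in $[-1,2]$.

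**Step 1: A nearly extremal bump.** There are $L>2$ and a smooth $\psi\ge0$ supported in $\mathbb B(0,L)$ such that
$$|D^s\psi|\le1,\qquad \psi\ge(1-\epsilon)/s!\ \text{ on }\mathbb B(0,L-1).$$

To construct it, take a smooth $0\le p_0\le1$ supported in $(0,1)$ whose $s$-fold integral from $0$, evaluated at $1$, is at least $(1-\epsilon/2)/s!$. Let $P$ be its $(s-1)$-fold integral. On $[1,\infty)$, $P$ is a polynomial of degree at most $s-2$, or zero if $s=1$. Put
$$p(t)=\int_0^tP(t')\chi(t'/L')\,dt'.$$
This function is nondecreasing, zero for $t\le0$, and constant for $t\ge2L'$. Its $s$-th derivative equals $p_0$ for $t\le L'$ and is $O(1/L')$ afterwards. Fix $L'$ so large that $|p^{(s)}|\le1$.

Set $\psi(y)=(1-\epsilon/2)p(L-|y|)$. Where $\psi$ is nonconstant, the derivatives of $|y|$ of orders $2,\dots,s$ are $O(1/L)$. The required bounds therefore hold for large $L$.

**Step 2: The random nonlinearity.** For each sufficiently large power of two $R$, put
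$$\delta_R=(1+4\epsilon)\delta(R),\qquad \Delta=R^{\alpha-2\gamma},\qquad D=\nu'R^\alpha/c.$$
An *$R$-bump* is a ball $\mathbb B(z,L\delta_R)$, with $z\in3L\delta_R\mathbb Z^n$, contained in $\{R-\Delta<|x|<R\}$. Its *core* is $\mathbb B(z,(L-1)\delta_R)$. All bumps are disjoint. With independent uniform signs $\xi_{R,z}$, let
$$\varphi_1(x)=\sum_{R,z}\xi_{R,z}(1-\epsilon)M(R)\delta_R^s\,\psi\!\left(\frac{x-z}{\delta_R}\right).$$
On the core of an $R$-bump, $|\varphi_1|\ge(1-\epsilon)^2(1+4\epsilon)R>R$. Since $\Delta=o(R)$, we also have $|D^s\varphi_1(x)|\le(1-\epsilon/2)M(|x|)$.

Next, take $\varrho_1$ large and set $\varrho_{i+1}=\varrho_i+\varrho_i^{\gamma-\alpha}$. With further independent coefficients $\xi_i'$, uniform on $[-1,1]$, let
$$\varphi_2(x)=\sum_i\xi_i'\varrho_i^{1+\gamma/2}\chi\!\left(\frac{|x|-\varrho_i}{\varrho_{i+1}-\varrho_i}\right).$$
The supports have bounded overlap, so
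$$|D^s\varphi_2(x)|\le C|x|^{1+\gamma/2+s(\alpha-\gamma)}=o(M(|x|)).$$

Choose a unit vector $\bar u\in\mathcal U$ with $h^\top\bar u\ne0$. If both sums start sufficiently far out, every realization of $\varphi=(\varphi_1+\varphi_2)\bar u$ belongs to $\mathcal C(s,\alpha,c,r_0)$.

If $x_0,\dots,x_{k-1}$ avoid the support of one term, changing its coefficient does not change $x_0,\dots,x_k$ or $u_0,\dots,u_k$. Given this history and the other coefficients, that coefficient therefore keeps its original law. We call it *unrevealed*. In estimates involving only the next disturbance, we condition on $\varphi$ as well as on the history.

**Step 3: Few bumps are entered before exit.** Consider an $R$-bump at distance $t\le D$ from the aim $m_k$. Its core contains a ball of radius $\epsilon\delta_R$ lying within distance $t+(1+2\epsilon)\delta_R$ of $m_k$. The conditional probability of landing in the core is thus at least $\kappa$ times that of landing in the bump, where
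$$\kappa=(\epsilon/L)^ne^{-(1+2\epsilon)\delta_R(D+\delta_R)}=R^{-(1+2\epsilon)(1+4\epsilon)\nu'-o(1)}.$$

Let $X$ count the $R$-bumps first entered before $T_R$ with a disturbance of length at most $D$. Let $Y$ count all $R$-bumps whose first entry occurs before $T_R$ and lies in the core. Summing the comparison over times and unentered bumps gives $\mathbb EY\ge\kappa\,\mathbb EX$.

At an entry counted by $Y$, the sign of the bump is unrevealed. At least one sign puts the next aim outside $\mathbb B(0,R)$. From such an aim, the next state is outside the ball with probability at least $1/2$. Each such entry is therefore followed immediately by exit with conditional probability at least $1/4$. Since there is only one first exit, $\mathbb EY\le4$. By Markov's inequality and (A.4),
$$\Pr\{X\ge R^{2\alpha n-3\gamma n}\}\to0.$$

Take a $1$-net of the sphere of radius $R-\Delta/2$ with at most $R^C$ points. The *patch* of a net point $y$ is the family of bumps contained in $\mathbb B(y,\Delta/4)$. Each patch has at least $C^{-1}(\Delta/\delta_R)^n\ge R^{2\alpha n-3\gamma n}$ bumps. Call it *exhausted* once all of them have been entered.

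Put $T=\exp(\nu^2R^{2\alpha}/(2c^2))$. Since $\nu<\nu'$, (A.1) gives $\Pr\{\max_{k<T}|w_k|>D\}\to0$. Hence
$$\Pr\{T_R\le T\text{ and some patch is exhausted before }T_R\}\to0.\tag{A.5}$$

**Step 4: Exit from a distant aim is unlikely.** Suppose that $k<T_R$, no patch is exhausted, and $t:=R-|m_k|>\Delta$. Some net point is within $t-\Delta/2+1$ of $m_k$. Its patch contains an unentered bump lying entirely within distance $t-\Delta/5$ of $m_k$.

The conditional probability of entering that bump is at least $R^{-C}e^{-(t-\Delta/5)^2/2}$. By (A.1), the conditional probability of exit is at most $R^Ce^{-t^2/2}$. Exit is therefore at most $R^Ce^{-\Delta^2/10}$ times as likely as a first entry into some $R$-bump.

There are at most $R^C$ such bumps. Summing over $k$ and using (A.5) gives
$$\Pr\{T_R\le T,\ |m_{T_R-1}|<R-\Delta\}\to0.\tag{A.6}$$

**Step 5: Every other exit is likely to overshoot.** Let $|m|\ge R-\Delta$. Up to a constant factor, the density of $|m+w_k|$ at $r\ge R$ is
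$$r^{n-1}e^{-(r-|m|)^2/2}\int_{\mathbb S^{n-1}}e^{r|m|(\omega_1-1)}\,d\omega\ \asymp\ (r/|m|)^{(n-1)/2}e^{-(r-|m|)^2/2}.$$
The comparison is Laplace's estimate, with constants depending only on $n$.

For $R\le r\le r'\le R+1/\Delta$, we have $(r'-|m|)^2-(r-|m|)^2\le4$. So the density at $r'$ is at least a constant times the density at $r$. Since $R^{\gamma-\alpha}\Delta=R^{-\gamma}\to0$,
$$\Pr\{R<|m+w_k|<R+3R^{\gamma-\alpha}\}\le CR^{-\gamma}\Pr\{|m+w_k|>R\}.$$
Sum this over the steps before exit whose aims satisfy $|m_k|\ge R-\Delta$. Together with (A.6), it gives
$$\Pr\{T_R\le T,\ |x_{T_R}|<R+3R^{\gamma-\alpha}\}\to0.\tag{A.7}$$

**Step 6: Overshoot leads to divergence.** Let $R\ge\varrho_1$. Call $k$ a *breakout* if $|x_k|\ge R$ and
$$|x_k|\ge\max_{t<k}|x_t|+3|x_k|^{\gamma-\alpha}.$$
An exit with overshoot at least $3R^{\gamma-\alpha}$ is a breakout.

At a breakout, choose $i$ with $\varrho_i\le|x_k|<\varrho_{i+1}$. The $i$-th term of $\varphi_2$ is supported at radii at least
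$$|x_k|-2\varrho_i^{\gamma-\alpha}>\max_{t<k}|x_t|.$$
Thus $\xi_i'$ is unrevealed. Its coefficient in $h^\top x_{k+1}$ is $\varrho_i^{1+\gamma/2}h^\top\bar u$. Given the observed history,
$$\Pr\{|h^\top x_{k+1}|\le2|x_k|\}\le C|x_k|^{-\gamma/2}.$$

If $|h^\top x_{k+1}|>2|x_k|$, then $k+1$ is again a breakout and the norm has at least doubled. Summing the resulting geometric series shows that $\mathcal D$ follows a breakout with conditional probability at least $1-CR^{-\gamma/2}$. With (A.7), this proves (7).

Finally, from any aim, the next state leaves $\mathbb B(0,R)$ with probability at least $\Phi(-R)$. If $\alpha=1$ and $\nu>c$, then
$$\Pr\{T_R>T\}\le\exp(-\lfloor T\rfloor\Phi(-R))\to0.$$
Combining this with (7) gives $\Pr(\mathcal D)=1$. ∎
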